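# Non-Uniform Capacities in Weighted Min-Max Location: Nearly Log-Squared Hardness, and What $\varepsilon k$ Extra Facilities Buy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study capacitated $k$-median with $m$ weighted client scenarios. One set of facilities must serve every scenario, and we minimize either the largest weighted cost (the robust version) or the weighted sum of costs (the stochastic version). Anthony, Goyal, Gupta and Nagarajan gave logarithmic approximations for equal capacities. We consider unequal capacities.

With $(1+\varepsilon)k$ facilities, the dependence on $m$ disappears. For arbitrary soft capacities and any metric, we obtain a ratio depending only on $\varepsilon$. For hard capacities we obtain $O(\varepsilon^{-2}\log 2\Gamma)$, where $\Gamma$ is the ratio of the largest to the smallest capacity. No capacity is violated.

With only $k$ facilities, the weighted robust problem has no $o(\log^2N/(\log\log N)^4)$-approximation on instances of size $N$, unless NP has subexponential-time algorithms. This holds on ultrametrics, where we give a nearly matching quasi-polynomial-time algorithm.

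## 1 Introduction

We are given a metric $(V,d)$ in which points may be co-located, a set of *sites* with integer capacities $u_a\ge1$, and a number $k$. There are $m$ *scenarios* $S_1,\dots,S_m$. Each is an explicit list of unit-demand clients and has a weight $w_i>0$. Under *hard* capacities a solution $F$ is a set of sites. Under *soft* capacities it is a multiset, and every copy counts as a facility.

Let $\Phi(F\mid S)$ be the least total distance of an assignment of $S$ to $F$ that respects the capacities. It is infinite if there is no such assignment. The two objectives are
$$\text{Robust: }\ \max_i\,w_i\,\Phi(F\mid S_i),\qquad\qquad \text{Stochastic: }\ \sum_i w_i\,\Phi(F\mid S_i).$$
The facilities are chosen once, but each scenario has its own assignment. We write $\mathsf{Opt}$ for the optimum over $|F|\le k$, assumed finite, and $N$ for the total number of sites, scenarios and clients.

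Anthony, Goyal, Gupta and Nagarajan [2] gave a general framework for such problems. For uniform capacities on $n$ points, it yields $O(\log m+\log n)$ for the robust objective and $O(\log n)$ for the stochastic one. They take $w_i=1$ in the robust case, but their projection property is unaffected by rescaling a scenario, so their bound holds with weights too.

This leaves two questions. Does the logarithmic guarantee extend to facilities of different sizes? And can a small amount of slack remove the logarithms?

### 1.1 Our Results and Techniques

Our main algorithmic result answers the second question.

**Theorem 1.1. (Soft Capacities)** *Fix $\varepsilon\in(0,1]$. For arbitrary soft capacities, any metric and either objective, a deterministic polynomial-time algorithm opens at most $(1+\varepsilon)k$ facilities and has cost at most $2^{O(\varepsilon^{-4})}\cdot\mathsf{Opt}$.*

In particular, suppose some $k$ facilities meet given cost targets $T_1,\dots,T_m>0$. Taking $w_i=1/T_i$, we meet all the targets at once up to a constant factor, however many there are.

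**Theorem 1.2. (Hard Capacities)** *For hard capacities, the same holds with ratio $O(\varepsilon^{-2}\log 2\Gamma)$, where $\Gamma=\max_a u_a/\min_a u_a$. On ultrametrics the ratio is $1+1/\varepsilon$, for all capacities.*

Both algorithms compute a *distribution* over solutions and then round it without looking at the scenarios. In each cluster of a laminar family, we ask for the capacity that the distribution supplies with probability $1-\varepsilon$. A repair argument shows that $k/(1-\varepsilon)$ facilities meet all these requests, regardless of the depth of the family. This handles clusters that are well separated from other demand. In crowded regions we match the mean capacity instead, and charge the extra facilities to the crowd.

The answer to the first question is negative.

**Theorem 1.3. (Hardness with $k$ Facilities)** *Unless $\mathrm{NP}\subseteq\bigcap_{\delta>0}\mathrm{DTIME}(2^{n^\delta})$, no deterministic quasi-polynomial-time algorithm approximates the weighted robust problem within $o(\log^2N/(\log\log N)^4)$. This holds for hard and for soft capacities, even on ultrametrics and with $w_i=1/|S_i|$.*

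Unequal capacities can simulate threshold gates: spare capacity in a cluster lets its facility move to a larger site, which creates spare capacity one level up. The bound is nearly tight on the metrics for which we prove it.

**Theorem 1.4. (Ultrametrics with $k$ Facilities)** *On ultrametrics, the weighted robust problem has a randomized quasi-polynomial-time $O(\log N\log 2m)$-approximation, for hard or soft capacities.*

We do not settle the problem with exactly $k$ facilities in general. Theorem 1.3 does not cover $w_i\equiv1$, Theorem 1.4 does not cover general metrics, and we do not improve the bounds of [2] for uniform capacities without extra facilities.

**Roadmap.** Section 2 treats ultrametrics and introduces the repair argument. Section 3 extracts a general rounding theorem, which Section 4 applies to general metrics. Section 5 proves Theorems 1.3 and 1.4.

### 1.2 Other Related Work

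Without capacities, robust $k$-median has approximability $\Theta(\log m/\log\log m)$ under the assumption of Theorem 1.3 [4, 12]. The version with $w_i=1/|S_i|$ is known as socially fair clustering. With $(1+\varepsilon)k$ facilities, the filtering of Lin and Vitter [11] bounds the cost of each client separately, and so handles all scenarios at once. Our quantile thresholds are a capacitated analogue of filtering.

For a single scenario, tree embeddings give $O(\log k)$ [1]. With $(1+\varepsilon)k$ facilities, Li [9] obtained $O(\varepsilon^{-2}\log(1/\varepsilon))$ for soft capacities, and Dai and Li [7] obtained $O(\varepsilon^{-5})$ for hard capacities. Demirci and Li [8] violate the capacities instead. These are the closest algorithmic results, and each works with one demand vector. For $m=1$, Theorem 1.1 is weaker than [9]. The split into small isolated components and large groups in Section 4.1 comes from this line of work, and the choice of representatives there follows [6].

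Theorem 1.3 builds on the hardness of robust shortest path due to Carlson, Makarychev and Mosenzon [5]. Lemma 5.1 is their construction, which we reprove in the form we need. Our contribution there is its simulation by capacities. Theorem 1.4 is a reduction to an algorithm of Li, Xu and Zhang [10].

## 2 A Warm Up: Ultrametrics

Write $u(X)$ for the total capacity of $X$, and $x^+=\max(x,0)$. For $t\in\mathbb R^m_{\ge0}$, let $\|t\|$ be $\max_iw_it_i$ or $\sum_iw_it_i$, according to the objective. We truncate capacities at $\max_i|S_i|$, so they are polynomially bounded. By flow integrality it suffices to construct fractional assignments. Capacities are hard until Section 4.2.

In an ultrametric, the closed balls of radius $r$ partition the space, and
$$\Phi(F\mid S)=\int_0^\infty\sum_{K\text{ a ball of radius }r}\bigl(|S\cap K|-u(F\cap K)\bigr)^+\,dr.\tag{2.1}$$
Indeed, the integrand is a lower bound on the number of clients that travel more than $r$. It is attained for all $r$ by increasing $r$ and matching clients to unused capacity as soon as they share a ball.

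### 2.1 Optimizing over Distributions

**Lemma 2.1.** *Let $\mathcal L$ be a laminar family of sets of sites. As $z$ ranges over random sets of sites, the probabilities $\Pr[a\in z]$ and the laws of $u(z\cap K)$ for $K\in\mathcal L$ range over a projection of a polytope of polynomial size.*

*Proof.* Refine $\mathcal L$ to a binary tree whose leaves are the sites. A leaf $a$ has a law on $\{0,u_a\}$. An internal node has a joint law for the capacities of its two children, and its own law is that of their sum. Require the two marginals of each joint law to equal the children's laws. Every random set gives such a system. Conversely, sampling from the root downwards realizes any such system. ∎

So we can solve linear programs involving $\mathbb E|z|$ and terms $\mathbb E(x-u(z\cap K))^+$ for constants $x$. An infinite coefficient on such a term means that the term must vanish.

### 2.2 Meeting the Quantiles

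Suppose each $K\in\mathcal L$ has a threshold $q_K\le u(K)$.

> **Algorithm I: Laminar Greedy**
> 1. Start with $B=\emptyset$, and consider the sets $K\in\mathcal L$ by increasing size.
> 2. While $u(B\cap K)<q_K$, add to $B$ a site of largest capacity in $K\setminus B$.

Let $B_K$ be $B\cap K$ just after $K$ is processed, and let $n_K=|B_K|$. Let $g_K$ be the number of sites added while processing $K$.

**Lemma 2.2.** *Let $K\in\mathcal L$, and suppose $|Z\cap K'|\ge n_{K'}$ for all $K'\subsetneq K$ in $\mathcal L$.*

*(a) If $u(Z\cap K)\ge q_K$, then $|Z\cap K|\ge n_K$.*

*(b) If $|Z\cap K|\ge n_K$, then some $Y\subseteq K\setminus B_K$ has $|Y|=|Z\cap K|-n_K$ and $u(Z\cap K)\le u(B_K)+u(Y)$.*

*Proof.* We use induction on $K$. Let $B^-$ be the union of the sets $B_{K'}$ over the maximal $K'\subsetneq K$. Apply (b) to each of these $K'$, and add the sites of $Z\cap K$ that lie in none of them. This gives $Y'\subseteq K\setminus B^-$ with
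$$|Y'|=|Z\cap K|-|B^-|,\qquad u(Z\cap K)\le u(B^-)+u(Y').$$
The algorithm adds the $g_K$ largest sites of $K\setminus B^-$, and no smaller number reaches $q_K$. So $|Y'|<g_K$ implies $u(Z\cap K)<q_K$, which proves (a).

If $|Y'|\ge g_K$, let $Y$ consist of any $|Y'|-g_K$ sites of $Y'\setminus B_K$. The other $g_K$ sites of $Y'$ have total capacity at most $u(B_K\setminus B^-)$, which proves (b). ∎

By (a) and induction, **Algorithm I returns a smallest set meeting all the thresholds.**

For a random set $z$ and $0<\varepsilon<1$, the *$\varepsilon$-quantile* of $K$ is the least $q$ with $\Pr[u(z\cap K)\le q]\ge\varepsilon$. If $u(F\cap K)$ is at least this quantile, then for every real $x$,
$$\bigl(x-u(F\cap K)\bigr)^+\le\frac1\varepsilon\,\mathbb E\bigl(x-u(z\cap K)\bigr)^+.\tag{2.2}$$
Thus one threshold per set protects every scenario.

**Lemma 2.3. (Repair)** *Let $\mathbb E|z|\le\kappa$, and let $B$ be the output of Algorithm I with the $\varepsilon$-quantiles as thresholds. There are numbers $\zeta_a\in[0,1]$, for $a\notin B$, such that $|B|+\sum_a\zeta_a\le\kappa/(1-\varepsilon)$ and*
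$$u(B\cap X)+\sum_{a\in X\setminus B}u_a\zeta_a\ \ge\ \mathbb E\,u(z\cap X)$$
*whenever each member of $\mathcal L$ is contained in $X$ or disjoint from $X$.*

*Proof.* Start with $z'=z$ and visit the sets by increasing size. If $|z'\cap K|<n_K$, add sites of $K$ until equality holds.

The smaller sets already have their counts, so at most $g_K$ sites are added at $K$. By Lemma 2.2(a), sites are added only if $u(z\cap K)<q_K$, and this has probability less than $\varepsilon$. Hence $\mathbb E|z'|\le\kappa+\varepsilon|B|$. Since $|z'|\ge|B|$ always, we get $\mathbb E|z'|\le\kappa/(1-\varepsilon)$.

Now apply Lemma 2.2(b) to $z'$ in each maximal member of $\mathcal L$. Let $Y$ be the union of the resulting sets and the sites of $z'$ that lie in no member of $\mathcal L$. Then $|B|+|Y|=|z'|$ and $u(B\cap X)+u(Y\cap X)\ge u(z\cap X)$. Take $\zeta_a=\Pr[a\in Y]$. ∎

*Proof of Theorem 1.2 for ultrametrics.* By (2.1) and Lemma 2.1, we can minimize $\|(\mathbb E\,\Phi(z\mid S_i))_i\|$ subject to $\mathbb E|z|\le k$. The value is at most $\mathsf{Opt}$. Run Algorithm I on the balls with their $\varepsilon'$-quantiles, where $\varepsilon'=\varepsilon/(1+\varepsilon)$. By Lemma 2.3 it opens at most $(1+\varepsilon)k$ sites. By (2.1) and (2.2), each scenario pays at most $1+1/\varepsilon$ times its expected cost. ∎

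## 3 A General Rounding Theorem

In a general metric, a shortage inside a cluster may be cheap to fix from just across its boundary. The cost of a solution then does not bound its shortages, and quantiles are not enough. For such clusters we match the mean capacity.

A *cluster system* consists of a laminar family of *light* sets and some chains (nested families) of *heavy* sets. Sets in different chains are disjoint. Each light set is contained in or disjoint from each heavy set.

**Theorem 3.1. (Rounding)** *Consider a cluster system with $p$ chains, where chain $c$ has a tolerance $\tau_c\ge0$. Suppose that, within each chain $c$, the capacities exceeding $\tau_c$ are within a factor $\Gamma$ of each other. Given $z$ as in Lemma 2.1 with $\mathbb E|z|\le\kappa$, we can find in polynomial time a set $F$ such that:*

1. *(2.2) holds for every light set $K$;*
2. *$u(F\cap K)\ge\mathbb E\,u(z\cap K)-\tau_c$ for every set $K$ of chain $c$;*
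3. *$|F|\le\kappa/(1-\varepsilon)+2p\,(1+\log_2\Gamma)$.*

*Proof.* Give the light sets their $\varepsilon$-quantiles and the heavy sets the thresholds in (2). All the sets together form a laminar family, so Algorithm I finds a smallest set meeting these thresholds. It remains to exhibit one of the size in (3).

Take $B$ and $\zeta$ from Lemma 2.3, applied to the light sets. Fix a chain $c$, and order its sites outside $B$ so that each heavy set is a prefix. Put the sites of capacity at most $\tau_c$ in one class. Split the others into at most $1+\log_2\Gamma$ classes with capacities in ranges $[\bar u,2\bar u)$.

We round each class by the floating-variable method (see [3]). Scan the class in order, starting from the values $\zeta_a$. Whenever two scanned sites have fractional values, raise the value of the larger site and lower the other, keeping $\sum u_a\zeta_a$ fixed, until one value is integral. The sum of the values does not increase. Let $A$ be the set of sites whose final value is $1$.

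Just after a prefix $P$ is scanned, it has its original fractional capacity and at most one fractional value. Integral values never change again. So $u(A\cap P)$ falls short of the original $\sum_{a\in P}u_a\zeta_a$ by at most the capacity of one site.

In the first class this loss is at most $\tau_c$. In each other class, add to $A$ the first two sites not already in it, or all of them if there are fewer. A prefix then either gains at least $2\bar u$ or has all its sites chosen, so it loses nothing. The union of $B$ and all the sets $A$ is the required set. ∎

## 4 Applications to General Metrics

Both applications follow the same outline.

> **Algorithm II: General Metrics**
> 1. Move the clients to a set $R$ of $O(k)$ representatives. Let $\mu_i(v)$ be the demand of scenario $i$ at $v\in R$.
> 2. Build a cluster system.
> 3. Minimize $\|t\|$ over a random set $z$, flows $x^i\ge0$ and costs $t$, subject to $\mathbb E|z|\le\kappa$, a shortage constraint given below, and
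> $$\sum_ax^i_{va}=\mu_i(v),\qquad\sum_vx^i_{va}\le u_a\Pr[a\in z],\qquad\sum_{v,a}d(v,a)\,x^i_{va}\le t_i.\tag{4.1}$$
> 4. Round $z$ by Theorem 3.1.

To bound the cost of scenario $i$, we first move its demand along $x^i$. We call the result the *load* on the sites. By (4.1), the load on any set $K$ is at most $\mathbb E\,u(z\cap K)$. We write $X_i(r)$ for the amount of the flow $x^i$ that travels more than $r$.

### 4.1 Hard Capacities

Assume $\varepsilon\le1/2$, and put $\ell=\lceil4(1+\log_2\Gamma)/\varepsilon\rceil$.

**Representatives.** Solve the standard uncapacitated relaxation with objective $\|\cdot\|$, and let $c_j$ be the fractional cost of client $j$. Scan the clients by increasing $c_j$, adding $j$ to $R$ if $d(j,R)>4c_j$. The balls of radius $2c_j$ around the chosen clients are disjoint, and each contains at least half a facility. Hence $|R|\le2k$.

Moving each client to its nearest representative costs scenario $i$ an amount $e_i$, where $\|e\|\le4\,\mathsf{Opt}$. The moved instance therefore has optimum at most $5\,\mathsf{Opt}$.

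**Clusters.** Let $G_r$ be the graph on $R$ joining points at distance at most $2r$. Let $\rho(v)$ be the least $r$ for which the component of $v$ has at least $\ell$ points. If $|R|<\ell$, then $\rho\equiv\infty$ and there are no heavy sets.

Otherwise, the *block* of $v$ is its component for $r$ just below $\rho(v)$. The blocks partition $R$. On each block $\rho$ is constant, and the block has diameter at most $2\ell\rho$.

Scan $R$ by increasing $\rho$, and make $v$ a *center* unless an earlier center is within $4\ell\rho(v)$. The balls of radius $2\ell\rho(c)$ around the centers $c$ are disjoint, and each contains $\ell$ representatives. So there are at most $2k/\ell$ centers. Attach each block to a center within $4\ell\rho$ of one of its points. Then every $v$ is within $6\ell\rho(v)$ of its center.

For a site $a$, let $v(a)$ be its nearest representative and let $h(a)=d(a,v(a))$. The *$r$-clusters* are:

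- for each component $C$ of $G_r$ with fewer than $\ell$ points, the light set $K_r(C)=\{a:v(a)\in C,\ h(a)\le r\}$;
- for each center $c$, the heavy set of sites $a$ such that $v(a)$ is attached to $c$ and $\max\{h(a),\rho(v(a))\}\le r$.

The $r$-clusters partition $\{a:h(a)\le r\}$ and have diameter at most $14\ell r$. Each lies inside an $r'$-cluster for every $r'>r$. Over all $r$ they form a cluster system with one chain per center.

We use $\kappa=k$, tolerances $\tau_c=0$, and the shortage constraint
$$\int_0^\infty\sum_C\mathbb E\bigl(\mu_i(C)-u(z\cap K_r(C))\bigr)^+\,dr\le t_i,\tag{4.2}$$
where $C$ ranges over the components of $G_r$ with fewer than $\ell$ points.

**Lemma 4.1.** *For such a component $C$, if exactly one of $v\in C$ and $a\in K_r(C)$ holds, then $d(v,a)>r$.*

*Proof.* If $h(a)>r$, this is immediate. Otherwise $v$ and $v(a)$ lie in different components of $G_r$, so $d(v,a)\ge d(v,v(a))-h(a)>r$. ∎

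*Proof of Theorem 1.2.* For an integral solution, Lemma 4.1 shows that the integrand in (4.2) is at most the number of clients traveling more than $r$. So the optimum of the moved instance is feasible, and $\|t\|\le5\,\mathsf{Opt}$. Theorem 3.1 gives $|F|\le k/(1-\varepsilon)+\varepsilon k\le(1+3\varepsilon)k$.

Fix a scenario $i$, and let $\lambda$ be its load. Increase $r$, and match unassigned load to unused capacity whenever they share an $r$-cluster. The unassigned load in an $r$-cluster $K$ is then $(\lambda(K)-u(F\cap K))^+$, which is zero if $K$ is heavy.

If $K=K_r(C)$ is light, then $\lambda(K)$ is at most $\mu_i(C)$ plus the flow into $K$ from outside $C$. That flow travels more than $r$ by Lemma 4.1, as does all flow into sites with $h(a)>r$. So the total unassigned load at time $r$ is at most
$$X_i(r)+\sum_C\bigl(\mu_i(C)-u(F\cap K_r(C))\bigr)^+.$$
By (2.2), (4.1) and (4.2), this integrates to at most $(1+1/\varepsilon)t_i$. In particular, all load is eventually assigned. Load assigned at time $r$ moves at most $14\ell r$, so
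$$\Phi(F\mid S_i)\le e_i+t_i+14\ell(1+1/\varepsilon)\,t_i.$$
Taking $\|\cdot\|$ and rescaling $\varepsilon$ completes the proof. ∎

### 4.2 Arbitrary Soft Capacities

The factor $\log\Gamma$ arose because a center paid for every capacity class. We now give each representative a size, so that a center pays only for sizes close to its own. Assume that $\theta=1/\varepsilon$ is an integer and $\theta\ge4$, and put $\ell=\theta^3$.

**Lemma 4.2.** *We can find at most $8k$ facilities that serve each scenario $i$ at a cost $e_i$, where $\|e\|\le14\,\mathsf{Opt}$.*

*Proof.* Solve the natural relaxation. It has openings $y$ with $\sum_ay_a\le k$ and, for each scenario, a fractional assignment with $x_{ja}\le y_a$ and $\sum_jx_{ja}\le u_ay_a$.

Let $r_a$ be the least radius for which $M_a=\{b:d(a,b)\le r_a,\ u_b\ge u_a\}$ has $y$-mass at least $1/4$, with $r_a=\infty$ if there is none. Scan the sites with finite $r_a$ by increasing $r_a$. Pick $a$ if $M_a$ is disjoint from the sets of the sites already picked. At most $4k$ sites are picked.

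Map each scanned $a$ to a picked $a'$ with $r_{a'}\le r_a$ and $M_a\cap M_{a'}\ne\emptyset$. The largest site of $M_{a'}$ has capacity at least $u_a$ and is within $3r_a$ of $a$. Open $\lceil4Y\rceil$ copies of it, where $Y$ is the $y$-mass mapped to $a'$. The total is at most $8k$.

Consider a client with fractional cost $c$ in some scenario. At least half of its flow goes to sites within $2c$. Among those sites, the ones with $r_a>4c$ have $y$-mass below $1/4$, since otherwise the smallest of them would have $r_a\le4c$. So at least a quarter of its flow goes to sites within $2c$ that have $r_a\le4c$. Scale this part up to one unit and redirect it to the opened copies. Capacities are respected, and the client travels at most $14c$. ∎

These facilities are the representatives. After moving the clients to them, $\mu_i(f)\le u_f$ for all $f\in R$, and the moved instance has optimum at most $15\,\mathsf{Opt}$. To *retire* a representative is to open a copy of it for its own demand, and then delete that demand. We retire a few representatives in two shifting steps, to create gaps in sizes and in distances.

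**Gaps in size.** The *level* of a capacity $u$ is $\lfloor\log_\theta u\rfloor$. Group the levels into *bands* of $\theta$ consecutive levels. For some offset, at most $2\varepsilon|R|$ representatives lie in the first or last level of a band. Retire them and remove them from $R$. Now, for $f\in R$:

> **(G)** Sites in higher bands than $f$ have capacity at least $\theta u_f$. Sites in lower bands have capacity at most $u_f/\theta$.

**Gaps in distance.** Let $N_f$ consist of the $\ell$ representatives nearest to $f$ among those in its own or a higher band, or all of them if there are fewer. Let $\rho_f$ be the largest distance from $f$ to $N_f$, with $\rho_f=\infty$ if $|N_f|<\ell$. Let $\sigma_f$ be the distance from $f$ to the nearest *site* in a higher band, possibly $\infty$. The *critical radii* of $f$ are $\sigma_f$ and the distances to members of $N_f$.

Put $P=\theta(\ell+1)$ and $\beta=20^{3P}$, and let $d_{\min}$ be the least positive distance. For $j\in\{0,\dots,P-1\}$, consider the scales
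$$r_s=d_{\min}\,20^{3j}\beta^{s-1},\qquad s=0,1,2,\dots$$
Call $f$ *regular* if none of its critical radii lies in any interval $[r_s/20,\,20r_s]$. Each critical radius spoils at most one $j$, so for some $j$ at most $\varepsilon|R|$ representatives are irregular. Fix this $j$ and retire them. They remain in the sets $N_f$, but otherwise we consider only regular representatives.

At scale $r=r_s$, each regular $f$ is in exactly one of three states:

- *sparse*, if $\rho_f>20r$;
- *live*, if $\rho_f<r/20$ and $\sigma_f>20r$;
- *covered*, if $\rho_f<r/20$ and $\sigma_f<r/20$.

As the scale grows, a representative can only move down this list.

**Lemma 4.3.** *At scale $r$ the following hold.*

*(a) The sparse representatives split into* teams *of diameter less than $r/20$, and distinct teams are more than $20r$ apart.*

*(b) If $f$ is sparse, $g$ is not sparse and $d(f,g)\le19r$, then $g$ is covered and lies in a lower band than $f$.*

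*Proof.* (a) Let $f,g$ be sparse with $d(f,g)\le20r$, and let the band of $g$ be at least that of $f$. Then $g\in N_f$, so $d(f,g)<r/20$ by regularity. Being within $20r$ is therefore an equivalence relation.

(b) If the band of $g$ were at least that of $f$, then $N_g$ would show that $\rho_f\le20r$. So $f$ is in a higher band, and $\sigma_g\le19r$. ∎

Covered representatives can cheaply be given capacity of their own.

**Lemma 4.4. (Reserves)** *Using at most $2|R|/\ell+\varepsilon|R|$ facilities, we can give every regular $f$ with $\delta_f:=\max(\rho_f,\sigma_f)<\infty$ a private reserve of capacity $u_f$ within distance $3\delta_f$.*

*Proof.* Let $\mathrm{top}(f)$ be a largest site within $\delta_f$ of $f$. Its band is higher than that of $f$, and at least that of every member of $N_f$.

Scan these representatives by increasing $\delta_f$. Attach $f$ to a previously picked $f'$ if $N_f\cap N_{f'}\ne\emptyset$ and $\mathrm{top}(f')$ is in a higher band than $f$. Otherwise pick $f$ and attach it to itself. If $q$ representatives are attached to $f'$, open $\lceil q/\theta\rceil$ copies of $\mathrm{top}(f')$. These suffice by (G), and $d(f,\mathrm{top}(f'))\le3\delta_f$.

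It remains to show that each $g$ lies in $N_f$ for at most two picked $f$. If $f_1$ is the first, the band of $\mathrm{top}(f_1)$ is at least that of $g$. A second one, $f_2$, must therefore lie in the band of $g$. Then $\mathrm{top}(f_2)$ is in a higher band than $g$, which rules out a third. So at most $2|R|/\ell$ representatives are picked. ∎

**Clusters.** If $\rho_f<\sigma_f$, then $N_f$ lies in the band of $f$. Scan the regular $f$ with this property by increasing $\rho_f$. Make $f$ a *center*, attached to itself, if $N_f$ is disjoint from $N_c$ for all earlier centers $c$. Otherwise attach $f$ to an earlier center $c$ with $N_f\cap N_c\ne\emptyset$. There are at most $|R|/\ell$ centers. Every $f$ that is ever live has a center $c$ in its own band, with $\rho_c\le\rho_f$ and $d(f,c)\le2\rho_f$.

Each center owns a *cell* of sites, initially empty. The other sites are partitioned into *pieces*, initially singletons. For $s=0,1,\dots$, with $r=r_s$, do the following.

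- Every piece within distance $r$ of a live representative joins the cell of the center of one such representative.
- For each team $C$, the pieces within distance $r$ of $C$ merge into one piece $K_s(C)$.

Inductively, pieces have diameter at most $3r_s$ after step $s$, and hence at most $r_s/100$ before it. By Lemma 4.3, no piece is claimed by two teams, or by a team and a cell. We record three consequences.

- After step $s$, a cell lies within $2r_s$ of its center.
- A cell contains no site in a higher band than its center, because live representatives have $\sigma_f>20r$.
- The site of each $f\in C$ lies in $K_s(C)$, because $f$ was sparse at all earlier scales.

The light sets are the sets $K_s(C)$. The successive states of the cell of $c$ form a heavy chain with tolerance $\tau_c=u_c$. This is a cluster system, and Theorem 3.1 applies with $\Gamma=\theta^\theta$. Nothing changes after the first scale exceeding $20$ times the diameter.

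One difficulty remains. A team may rely on small sites that already belong to a cell, and so lie outside $K_s(C)$. The next lemma replaces them with a few large facilities. Put $\kappa=(k+|R|/\ell)/(1-\varepsilon)$.

**Lemma 4.5.** *For every solution $F^*$ with $|F^*|\le k$, there is a multiset $z^*\supseteq F^*$ with $|z^*|\le\kappa$ and the following property. For every $s$ and every team $C$ at scale $r_s$, the capacity $u(z^*\cap K_s(C))$ is at least the capacity of $F^*$ within distance $r_s/2$ of $C$.*

*Proof.* Start with $z^*=F^*$ and go through the scales. Suppose that at scale $r=r_s$ a team $C$ is within distance $r$ of the cell of $c$, and that this cell has not yet been *copied*. Copy it by adding $\lceil u(z^*\cap\text{cell})/u_f\rceil$ copies of some $f\in C$ to $z^*$.

The cell is nonempty, so $c$ is not sparse. Since $d(f,c)\le4r$, Lemma 4.3(b) shows that $c$ is covered and in a lower band than $f$. A representative $g$ attached to $c$ cannot be live at any scale $r'\ge r$, since it would have $\sigma_g\le r'/10+\sigma_c<20r'$.

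So the cell was complete before scale $s$. Its diameter is at most $4r_{s-1}$, and no other team is within $r$ of it. New facilities are never added inside cells. By (G), the copy uses at most $1+\varepsilon|z^*\cap\text{cell}|$ facilities. Summing over the cells gives $|z^*|\le k+|R|/\ell+\varepsilon|z^*|$, so $|z^*|\le\kappa$.

Now place a token on each unit of capacity of $F^*$. When a cell is copied, move its tokens to distinct units of the new capacity. Then tokens never remain in a copied cell. A token moves at most once at scale $r_s$, and by at most $2r_s$. So before scale $s$ it has moved at most $r_s/2$ in total.

A token that starts within $r_s/2$ of $C$ is therefore within $r_s$ of $C$ when scale $s$ begins. Either its piece merges into $K_s(C)$, or its cell is now copied into $K_s(C)$. ∎

Represent multisets by giving each site $\lfloor\kappa\rfloor$ copies, which belong to the same clusters as the site. We run Algorithm II with the shortage constraint
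$$\sum_s\frac{r_s}4\sum_{\text{teams }C\text{ at }r_s}\mathbb E\bigl(\mu_i(C)-u(z\cap K_s(C))\bigr)^+\le t_i.\tag{4.3}$$
The output consists of the rounded set $F$, one extra copy of each center, the reserves, and the retired representatives.

*Proof of Theorem 1.1.* Let $F^*$ be optimal for the moved instance. Take $z=z^*$ together with the assignments to $F^*$. By Lemma 4.5, the inner sum in (4.3) is at most the number of clients traveling more than $r_s/2$. Since $\sum_{r_s<2x}r_s/4\le x$ for all $x\ge0$, this solution is feasible. Hence $\|t\|\le15\,\mathsf{Opt}$.

By Theorem 3.1,
$$|F|\le\frac{\kappa}{1-\varepsilon}+\frac{2|R|}{\ell}(1+\theta\log_2\theta)=(1+O(\varepsilon))k.$$
The other facilities number $O(\varepsilon k)$.

Fix a scenario $i$. Each unit of load sits at a site and has a *source* in $R$. Call it covered when its source is covered. After step $s$ of the cluster construction, we assign load as follows.

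1. In each cell, assign all remaining load to unused capacity in the cell or in the extra copy of its center. There is enough by Theorem 3.1(2).
2. In each $K_s(C)$, assign as much uncovered load as possible to capacity in $K_s(C)$, evicting covered load if necessary.
3. Send all unassigned or evicted covered load to the reserve of its source. By Lemma 4.4, the reserve is within $r_s$ of the source.

Let $U_s$ be the amount of load left unassigned. All of it is uncovered and lies in pieces. If its piece is not some $K_s(C)$, then its source is more than $r_s$ from its site, since otherwise the piece would have been claimed.

In $K_s(C)$, the amount left is the excess of the uncovered load over the capacity. By Lemma 4.3, uncovered sources outside $C$ are more than $r_s$ from $K_s(C)$. Therefore
$$U_s\le X_i(r_s)+\sum_C\bigl(\mu_i(C)-u(F\cap K_s(C))\bigr)^+.$$
By (2.2), (4.1) and (4.3), we get $\sum_sr_sU_s\le(2+4/\varepsilon)t_i$. In particular, all load is eventually assigned.

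A unit first assigned at scale $s$ adds at most $4r_s$ to the cost of $x^i$. The unit it evicts, if any, adds at most $r_s$. At scale $0$ these distances are below $d_{\min}$, so they are zero. At scale $s\ge1$, at most $U_{s-1}$ units are first assigned. The cost of scenario $i$ is thus at most
$$e_i+t_i+5\beta(2+4/\varepsilon)\,t_i.$$
Since $\beta=2^{O(\varepsilon^{-4})}$, taking $\|\cdot\|$ and rescaling $\varepsilon$ completes the proof. ∎

## 5 The Robust Problem with Only $k$ Facilities

### 5.1 A Hard Selection Problem

Consider a rooted tree whose internal nodes are labeled AND or OR. A *selection* is a set of nodes that contains the root, all children of each of its AND nodes, and at least one child of each of its OR nodes. We are also given *tests*, which are sets of leaves.

**Lemma 5.1.** (after [5]) *Given a 3SAT formula of size $n$ and an integer $H\ge4$, we can build in time $n^{O(H\log H)}$ a tree with at least $2^H$ leaves, all at depth $2H$, and a family of tests, with the following properties.*

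- *If the formula is satisfiable, some selection contains exactly one leaf of each test.*
- *Otherwise, every selection contains at least $H^2/16$ leaves of some test.*

*Proof.* We use Label Cover with soundness $\eta=1/(2H^4)$ ([13]; see also [5, Theorem 2.2]). In time $n^{O(\log(1/\eta))}$ we obtain a bipartite graph and, for each edge $e$ and endpoint $x$, a map $\pi_e^x$ from labels to a set $\mathcal C$ of colors. If the formula is satisfiable, some labeling gives both ends of every edge the same color. Otherwise, no labeling does so for more than an $\eta$ fraction of the edges.

Let $\mathcal G$ be a family of at most $4|\mathcal C|$ functions $\mathcal C\to\{\pm1\}$ that is closed under negation and satisfies $\mathbb E_g\,g(c)g(c')=0$ for $c\ne c'$. The rows of a Hadamard matrix and their negatives will do. Give the two sides of the graph the signs $+1$ and $-1$.

An *item* is a pair $(x,\alpha)$ of a vertex and a label. It *hits* the pair $(e,g)$ if $x\in e$ and $g(\pi_e^x(\alpha))$ equals the sign of $x$.

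Each sequence $\omega$ of fewer than $H$ items is an AND node, with one child $(\omega,x)$ for each vertex $x$. That child is an OR node, and its children are the extensions of $\omega$ by an item $(x,\alpha)$. The sequences of length $H$ are the leaves. Each sequence of $H$ pairs $(e,g)$ defines a test, consisting of the leaves that hit it in every position.

Under a satisfying labeling, exactly one of its items hits each pair $(e,g)$. Using this labeling at every AND node proves the first claim.

For the second claim, we may assume that each selected OR node has exactly one selected child. Then each selected AND node determines a labeling. We show by induction on $j$ that some sequence of $j$ pairs is hit by at least $(1+j/4)^2$ selected sequences of length $j$. This is clear for $j=0$.

Take $y=\lceil(1+j/4)^2\rceil\le H^2$ such sequences, together with their labelings. Some edge $e$ has the property that the colors they give to its two ends form disjoint sets. Otherwise, labeling each vertex independently from a random one of the $y$ labelings would satisfy an expected fraction at least $1/y^2>\eta$ of the edges.

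Let $m_c$ be the number of times color $c$ occurs at the positive end of $e$, minus the number at the negative end. Then $\sum_cm_c^2\ge\sum_c|m_c|=2y$, so some $g\in\mathcal G$ has $\sum_cm_cg(c)\ge\sqrt{2y}$. The number of selected extensions that hit $(e,g)$ is
$$y+\tfrac12\sum_cm_cg(c)\ \ge\ y+\sqrt{y/2}\ \ge\ \bigl(\sqrt y+\tfrac14\bigr)^2.$$
This completes the induction. ∎

### 5.2 Simulating Gates by Capacities

Take the tree of Lemma 5.1. A node $v$ has height $h$, with leaves at height $0$, and it has $d_v$ children. Its threshold $\theta_v$ is $d_v$ for an AND node and $1$ for an OR node. Let $D\ge2$ bound all the $d_v$, and put $\Lambda=8D^2$ and $\Delta=DH^2$.

**Sites.** A node $v$ of height $h$ has a site $a_v$ of capacity $\Lambda^h$ and a site $b_v$ of capacity $2\Lambda^h$. We let $k$ be the number of nodes.

**Metric.** Let $K_v$ be the set of all sites of nodes in the subtree of $v$, and let $P_v=K_v\setminus\{b_v\}$. Give $P_v$ the value $\Delta^{2h}$ and $K_v$ the value $\Delta^{2h+1}$. The distance between distinct sites is the value of the smallest of these sets containing both. This is an ultrametric.

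**Scenarios.** There are four kinds.

| Scenario $S$ | Clients | $1/\text{weight}$ |
|---|---|---|
| presence, for each node $v$ | $\Lambda^h$ at $a_v$ | $\lvert S\rvert\,\Delta^{2h+1}$ |
| gate, for each internal $v$ | $(d_v+\theta_v)\Lambda^{h-1}$ at $a_v$ | $\lvert S\rvert\,\Delta^{2h}$ |
| root | $2\Lambda^{2H}$ at $b_{\rm root}$ | $1$ |
| test, for each test | one at $a_v$ for each leaf $v$ of the test | $\Delta$ |

**Lemma 5.2.** *If the formula is satisfiable, some set of $k$ distinct sites has robust cost at most $1$.*

*Proof.* Take the selection from Lemma 5.1. Open $b_v$ if $v$ is selected, and $a_v$ otherwise. Each presence scenario is served by the facility of its node, and the root scenario costs nothing.

The gate scenario of an unselected node costs nothing, since $2D\Lambda^{h-1}\le\Lambda^h$. If $v$ is selected, the facilities of its children have total capacity at least $(d_v+\theta_v)\Lambda^{h-1}$ and lie within $\Delta^{2h}$ of $a_v$.

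In a test scenario each client uses the facility of its own leaf, and exactly one client pays $\Delta$. ∎

**Lemma 5.3.** *If the formula is unsatisfiable, every multiset of at most $k$ sites has robust cost at least $H^2/16$.*

*Proof.* Suppose $F$ has smaller cost. Let $n(v)$ be the number of nodes in the subtree of $v$, and let $f(v)=|F\cap K_v|$.

*Step 1: each node has exactly one facility.* We prove by induction on the height that $f(v)\ge n(v)$, and that equality forces $F$ to use $a_v$ or $b_v$. If $F$ uses one of these sites, the inequality follows from the children.

Suppose instead that $F$ uses neither and $f(v)\le n(v)$. For $j<h$, every subtree rooted at height $j-1$ holds at least as many facilities as nodes. So the number of facilities of $K_v$ at height $j$ or more is at most the number of nodes there, which is at most $2D^{h-j}$. Hence
$$u(F\cap K_v)\le\sum_{j<h}4D^{h-j}\Lambda^j\le\Lambda^h/2.$$
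Half of the presence clients of $v$ must then leave $K_v$. This is impossible if $v$ is the root. Otherwise each of them travels at least $\Delta^{2h+2}$, for a weighted cost of at least $\Delta/2$. Either way we have a contradiction.

Since $f(\text{root})\le k=n(\text{root})$, equality holds at the root. Passing down the tree, every node has exactly one facility. Call $v$ *active* if this facility is $b_v$.

*Step 2: the active nodes form a selection.* For a node $v$ of height $h\ge1$, the facilities strictly below its children have total capacity at most
$$\sum_{j\ge2}2D^j\Lambda^{h-j}\le\Lambda^{h-1}/2.$$
If the root were inactive, the total capacity would be less than $2\Lambda^{2H}$, and the root scenario would be infeasible.

Suppose an active internal node $v$ had fewer than $\theta_v$ active children. Then $u(F\cap P_v)\le(d_v+\theta_v-\frac12)\Lambda^{h-1}$. At least a $1/(4D)$ fraction of its gate clients would leave $P_v$ and travel at least $\Delta^{2h+1}$. The weighted cost would be at least $\Delta/(4D)=H^2/4$, a contradiction.

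*Step 3.* By Lemma 5.1, some test contains at least $H^2/16$ active leaves. The client of each such leaf travels at least $\Delta$, contradicting the bound on the cost of $F$. ∎

*Proof of Theorem 1.3.* Lemmas 5.2 and 5.3 give a gap of $H^2/16$ for both hard and soft capacities.

We first arrange that $w_i=1/|S_i|$. Each $W_i=1/w_i$ is an integer. Let $Q=1+\max_i|S_i|$ and $W=\max_iW_i$. Add a site $o$ of capacity $QW$ at distance $H^2W$ from all the others, and increase $k$ by one. The metric remains an ultrametric. Pad each $S_i$ to size $QW_i$ with clients at $o$.

Under the old weights, a solution of cost below $H^2$ must open $o$ and cannot send an original client there. So both lemmas remain true. The weights $1/|S_i|$ are now the old weights divided by $Q$, which preserves the gap.

Finally, fix $\delta>0$ and take $H=\lceil n^\delta\rceil$. The instance is built in time $n^{O(H\log H)}$, and $H\le\log_2N\le O(H\log^2H/\delta)$. Hence $\log^2N/(\log\log N)^4=O(H^2/\delta^2)$. An algorithm with the ratio in the theorem would therefore decide satisfiability for all large $n$. If it runs in quasi-polynomial time, the total time is $2^{n^{O(\delta)}}$. Since $\delta$ is arbitrary, the theorem follows. ∎

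### 5.3 A Nearly Matching Algorithm

We use the following result of Li, Xu and Zhang [10]. Take a series-parallel graph with a decomposition of depth $q$ and nonnegative $m$-dimensional edge costs. In randomized polynomial time, one can find a source–sink path whose largest total cost coordinate is within a factor $O(q\log2m)$ of the optimum.

*Proof of Theorem 1.4.* Soft capacities reduce to hard ones by making $k$ copies of each site. Refine the balls to a binary tree on the sites. A *state* of a tree edge gives the number and total capacity of the open sites below it. There are polynomially many states.

Feasible solutions correspond to choices of states that are consistent at every node. At a leaf $a$, the state must be $(0,0)$ or $(1,u_a)$. At an internal node, states must add. At the root, the count must be at most $k$ and the capacity at least $\max_i|S_i|$. By (2.1), the vector of weighted scenario costs is a sum of nonnegative vectors, one per node, each determined by the states of the incident edges.

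For a connected part of the tree with states fixed on all edges leaving it, define a series-parallel graph recursively. A single node gives one edge carrying its cost vector if its states are consistent, and is infeasible otherwise.

For a larger part, choose an edge whose removal leaves at most three quarters of the nodes on each side. For each state of this edge, put the graphs of the two sides in series, discarding the state if either side is infeasible. Put the results in parallel. The part is infeasible if no state remains.

For the whole tree, this graph has depth $O(\log N)$ and size $N^{O(\log N)}$. Its paths correspond to the feasible solutions and have the same cost vectors. The algorithm of [10] gives the theorem. ∎
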